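\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Do}{do}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\scope}{scope}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\QQ}{\mathbb{Q}}

\title{``Would I still be stressed if I had slept?''\\
Reconstructing Recursive ProbLog Programs\\ from their Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned probabilistic logic program can be trusted with counterfactual queries if the data single it out. R\"uckschlo\ss{} and Weitk\"amper showed that acyclic positive ProbLog programs are determined by their dependency graph and their distribution. We extend this result to recursive programs. Under a regularity condition, we prove that a graph allows the reconstruction of almost all positive programs, whatever their clauses, if and only if it has no cycle of length two. For a class of graphs that strictly contains the acyclic ones, we reconstruct every regular program without exception. On this class we also describe the programs that share a given distribution when some configurations of causes never occur.
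\end{abstract}

\section{Introduction}
Many everyday causes run in circles. Stress keeps us awake, a sleepless night leaves us tired, and tiredness adds to our stress. This does not stop us from asking: ``Would I still be stressed if I had slept?'' In ProbLog \cite{Problog}, such feedback is written as recursion, and the distribution semantics \cite{Sato} ensures that a circle only turns when something has set it off. One would therefore like to learn recursive programs from observations and put counterfactual queries to them, as Kiesel et al.~\cite{whatif} do for acyclic programs.

Without recursion, R\"uckschlo\ss{} and Weitk\"amper \cite[Theorem~1]{RW23} justify this approach by reconstructing a positive program from its dependency graph and its distribution. Feng and Chen \cite{FengChen} had obtained the corresponding result for independent cascade models, in which every clause has at most one cause, and they name cyclic models as a topic for further study. More recently, Wurm et al.~\cite{Wurm} gave conditions under which the distribution also determines the causal order, again for acyclic programs. Interventions in cyclic programs have a causal semantics \cite{CPlogic,RW26}. But do observations determine a recursive program?

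In general they do not. Abbreviate stress by $s$ and insomnia by $i$, and compare two programs with the same dependency graph.
\begin{align*}
&\bP_1: && \tfrac12::s && \tfrac12::i && \tfrac12::s\leftarrow i && \tfrac12::i\leftarrow s\\
&\bP_2: && \tfrac35::s && \tfrac38::i && \tfrac16::s\leftarrow i && \tfrac23::i\leftarrow s
\end{align*}
Both give the worlds $\emptyset,\{s\},\{i\},\{s,i\}$ the probabilities $\frac14,\frac18,\frac18,\frac12$. Suppose we are stressed and sleepless. Had a pill put us to sleep, the stress would have remained exactly if the fact for $s$ holds. The probability of this is $(\frac12-\frac18)/\frac12=0.75$ under $\bP_1$ and $(\frac35-\frac18)/\frac12=0.95$ under $\bP_2$.

We show that, for almost all choices of probabilities, cycles of length two are the only obstacle in the graph (Theorem~\ref{thm:generic}). Longer cycles may overlap in any way, and clauses may have any number of causes. For a class of graphs that we call peelable, which strictly contains the acyclic ones, no choice of probabilities has to be excluded (Theorem~\ref{thm:all}). The argument of \cite{RW23} is not available here, since on a cycle it makes a difference whether we observe the parents of a proposition or intervene on them.

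Cycles of length two also play a role in other models. Dettling et al.~\cite{Lyapunov} show that their absence characterises identifiability in continuous Lyapunov models with uncorrelated noise. In linear Gaussian structural equation models their absence yields the expected dimension \cite{Amendola}, but a single longer cycle already destroys uniqueness of the parameters \cite{DFS}. These results do not apply to the least model semantics.

\section{Foundations}
We fix our notation for positive ProbLog programs and recall their semantics. As in \cite{RW23}, all programs are propositional.

Let $V$ be a finite set of propositions. A \textbf{clause} $p::h\leftarrow B$ consists of a \textbf{probability} $0<p<1$, an \textbf{effect} $h\in V$ and a set of \textbf{causes} $B\subseteq V\setminus\{h\}$. We exclude $h\in B$, because such a clause never derives anything new. The clause has the \textbf{type} $c=(h,B)$ and the \textbf{scope} $\scope(c):=B\cup\{h\}$. It is a \textbf{fact} if $B=\emptyset$. A \textbf{program} $\bP$ is a set of clauses with pairwise distinct types. These are the proper positive programs in normal form of \cite{RW23}, except that we prescribe no facts for sinks. A program is \textbf{leaky} if it has a fact for every proposition.

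For a type $c$, we set $x_c:=1-p$ if $\bP$ has a clause of type $c$ with probability $p$, and $x_c:=1$ otherwise. The \textbf{mechanism} of $h$ is the function
\[
q_h(S):=\prod_{B\subseteq S\setminus\{h\}}x_{h,B}\in(0,1],\qquad S\subseteq V,
\]
and its \textbf{odds} are $o_h:=(1-q_h)/q_h$. By recursion on $|B|$, each $x_{h,B}$ is a rational function of the values of $q_h$. Hence the mechanisms determine the program. Objects belonging to a second program $\bP'$ always carry a prime.

To define the semantics, we \textbf{select} each clause independently with its probability. A set $S\subseteq V$ is \textbf{closed} if it contains the effect of every selected clause whose causes it contains. The \textbf{least model} $X$ is the least closed set. It arises from $\emptyset$ by applying selected clauses one at a time. The \textbf{distribution} of $\bP$ is $\pi(S):=\Pr(X=S)$. Each $\pi(S)$ is given by a polynomial with integer coefficients in the $x_c$, which is the same for all programs on $V$.

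A program is leaky if and only if $\pi(S)>0$ for all $S$. Indeed, in a leaky program we may select precisely the facts for the elements of $S$, and conversely $X=\{h\}$ requires a fact for $h$.

An \textbf{intervention} deletes the clauses for some propositions and adds certain facts for those among them that it sets to true. A \textbf{counterfactual query} asks for the probability that a formula holds in the least model after an intervention, given evidence about $X$, where both models are computed from the same selection. For acyclic programs this is the procedure of \cite{whatif}. We only use that the answer is determined by the program.

The \textbf{dependency graph} $\Graph(\bP)$ has an edge $j\to h$ whenever $j$ is a cause of a clause with effect $h$. All our graphs are directed and have no loops, and paths and cycles follow the direction of the edges. A \textbf{$2$-cycle} is a pair of edges $a\to b\to a$. We write $G[U]$ for the subgraph induced by $U$ and $G-h$ for $G[V\setminus\{h\}]$.

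We call $\bP$ a program \textbf{over} $G$ if $\Graph(\bP)\subseteq G$. In structure learning, $G$ is the language bias. Parents $\pa(h)$ and children $\ch(h)$ always refer to $G$, and $\pa(A)$ is the set of all parents of elements of $A$. In a program over $G$, the value $q_h(S)$ only depends on $S\cap\pa(h)$.

\begin{example}\label{ex:cycle}
The circle of stress, insomnia and tiredness is described by the leaky program
\begin{align*}
&p_1::s && p_2::i && p_3::t && p_4::i\leftarrow s && p_5::t\leftarrow i && p_6::s\leftarrow t.
\end{align*}
Its graph is a cycle of length three, and $q_i(\{s\})=(1-p_2)(1-p_4)$. This differs from the conditional probability of $\neg i$ given $s$, because observed stress may be a consequence of insomnia.
\end{example}

\section{Results}
Assume that we know a graph $G$ and the distribution of a hidden program $\bP$ over $G$. A \textbf{rival} of $\bP$ is any program $\bP'\neq\bP$ over $G$ with the same distribution. Observations cannot separate a program from its rivals. Some rivals exist simply because a clause never gets the chance to act on its own.

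\begin{example}\label{ex:regular}
If we delete the facts for $i$ and $t$ in Example~\ref{ex:cycle}, then $t$ can only be derived after $s$, and the distribution does not depend on $p_6$. Next, consider the acyclic program
\begin{align*}
&\tfrac12::a && \tfrac12::b\leftarrow a && \tfrac12::c && p_1::c\leftarrow b && p_2::c\leftarrow a,b
\end{align*}
with $p_1\neq p_2$. As $b$ implies $a$, exchanging $p_1$ and $p_2$ preserves the distribution. It changes the probability $(1+p_1)/2$ of $c$ under the intervention $\Do(\neg a,b)$.
\end{example}

We therefore call a program \textbf{regular} over $G$ if it is a program over $G$ such that
\begin{itemize}
\item[(R1)] every proposition on a cycle of $G$ has a fact, and
\item[(R2)] $\Pr(X\cap\pa(h)=T)>0$ for all $h\in V$ and $T\subseteq\pa(h)$.
\end{itemize}
Every leaky program over $G$ is regular. For acyclic graphs (R1) is empty. Condition (R2) is implicit in the proof of \cite[Theorem~1]{RW23}, which conditions on these events, and Example~\ref{ex:regular} shows that it cannot be omitted there. We never assume that a rival is regular.

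A program is \textbf{generic} if the probabilities of its clauses are algebraically independent over $\QQ$. For each fixed set of types, this holds outside a Lebesgue null set of probabilities. Our main result determines the graphs over which generic programs can be reconstructed.

\begin{theorem}\label{thm:generic}
Let $G$ be a graph.
\begin{enumerate}
\item[(a)] If $G$ has no $2$-cycle and $\bP$ is generic and regular over $G$, then every rival of $\bP$ is non-generic and has more clauses than $\bP$. Thus $\bP$ can be reconstructed from $G$ and $\pi$: it is the unique program over $G$ that induces $\pi$ with the fewest clauses.
\item[(b)] If $G$ has a $2$-cycle, there is a set of types with the following property. Every program $\bP$ with exactly these types is leaky, has dependency graph $G$, and has a rival with the same types that predicts a different effect for some intervention. If $\bP$ is generic, the rival can be chosen generic.
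\end{enumerate}
\end{theorem}

For many graphs we need neither genericity nor a preference for short programs. We call a node $h$ \textbf{skippable} in $G$ if there are edges $j\to h\to k$ such that either $j=k$, or $j\to k$ is an edge on a cycle of $G-h$. A graph $G$ is \textbf{peelable} if every nonempty induced subgraph $G[U]$ has a node that is not skippable in $G[U]$. A peelable graph has no $2$-cycle.

\begin{example}
Acyclic graphs are peelable. So is every graph without $2$-cycles that contains no three edges $j\to h$, $h\to k$, $j\to k$, for instance every orientation of a bipartite graph. A graph without $2$-cycles is also peelable if each strongly connected component has a node lying on all of its cycles. Indeed, such a node is never skippable, and every induced subgraph with a cycle contains one. The graph on $\mathbb{Z}/5\mathbb{Z}$ with the edges $n\to n+1$ and $n\to n+2$ is not peelable, but it is covered by Theorem~\ref{thm:generic}(a).
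\end{example}

\begin{theorem}\label{thm:all}
Let $\bP$ be a program over $G$ that satisfies \textup{(R1)}, and assume that
\begin{enumerate}
\item[(a)] $G$ is peelable, or
\item[(b)] $G$ has no $2$-cycle and no clause of $\bP$ has two causes that are joined by an edge of $G$.
\end{enumerate}
Then a program $\bP'$ over $G$ induces $\pi$ if and only if $q'_h(S)=q_h(S)$ for all $h$ and all $S$ with $\pi(S)>0$. In particular, if $\bP$ is regular, it has no rival.
\end{theorem}

The theorem of \cite{RW23} is the case of Theorem~\ref{thm:all}(a) in which $G=\Graph(\bP)$ is acyclic and (R2) holds.

We begin the proofs with two ways of passing to smaller programs. For $U\subseteq V$, let $\bP_U$ be the program on $U$ that consists of the clauses with scope in $U$. We denote its least model under the same selection by $X_U$ and its distribution by $\pi_U$. The first lemma adapts the triangular equations for the final size of an epidemic, see Ball \cite{Ball}.

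\begin{lemma}\label{lem:restrict}
For $S\subseteq U\subseteq V$ we have $\pi(S)=\pi_U(S)\prod_{h\notin U}q_h(S)$. Moreover, $\pi$ is the unique solution of the linear system
\begin{equation}\label{eq:triangular}
\sum_{S\subseteq U}\frac{\pi(S)}{\prod_{h\notin U}q_h(S)}=1\qquad(U\subseteq V).
\end{equation}
\end{lemma}

\begin{proof}
We have $X=S$ if and only if $X_U=S$ and no clause with effect outside $U$ and causes in $S$ is selected. These two events concern disjoint sets of clauses, which gives the product formula. Summing $\pi_U$ yields \eqref{eq:triangular}. The equation for $U$ expresses $\pi(U)$ through the values of $\pi$ at proper subsets of $U$, so the solution is unique.
\end{proof}

\begin{lemma}\label{lem:condition}
Let $\bP$ be a program over $G$. Let $N,A\subseteq V$ be disjoint with $\pa(N)\subseteq N$ and $\pa(A)\subseteq A\cup N$, and let $\Pr(X\cap N=T)>0$. Define the program $\bP[A,T]$ over $G[A]$ by the numbers
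\[
x^T_{h,B}:=\prod_{C\subseteq T}x_{h,B\cup C}\qquad(h\in A,\ B\subseteq A\setminus\{h\}).
\]
Its mechanisms are $S\mapsto q_h(S\cup T)$, and its distribution is that of $X\cap A$ given $X\cap N=T$. It is generic if $\bP$ is.
\end{lemma}

\begin{proof}
The formula for the mechanisms is immediate. The set $X\cap N$ only depends on the clauses with effect in $N$. If it equals $T$, then $X\cap A$ is the least model of those clauses $h\leftarrow B$ on $A$ for which some $h\leftarrow B\cup C$ with $C\subseteq T$ is selected. These events have probability $1-x^T_{h,B}$ and are independent of each other and of $X\cap N$. Finally, products over disjoint nonempty subsets of an algebraically independent set are algebraically independent.
\end{proof}

A \textbf{context} is a pair $(A,T)$ as in Lemma~\ref{lem:condition}, where $A$ is a strongly connected component of $G$ and $N$ is the set of its ancestors outside $A$. Contexts reduce our task to leaky programs.

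\begin{lemma}\label{lem:context}
Let $\bP$ and $\bP'$ be programs over $G$ with the same distribution, and let $\bP$ satisfy \textup{(R1)}. For every context $(A,T)$, the programs $\bP[A,T]$ and $\bP'[A,T]$ have the same distribution. They are equal if $|A|=1$ and both leaky if $|A|>1$. If they are equal for all contexts, then $q_h(S)=q'_h(S)$ whenever $\pi(S)>0$. Under \textup{(R2)} this implies $\bP=\bP'$.
\end{lemma}

\begin{proof}
The distributions agree by Lemma~\ref{lem:condition}. A program on one proposition is determined by its distribution. If $|A|>1$, then $\bP[A,T]$ is leaky by (R1). The common distribution is then positive, so $\bP'[A,T]$ is leaky too. If $\pi(S)>0$ and $A$ is the component of $h$, then $(A,S\cap N)$ is a context, and $q_h(S)$ is the value at $S\cap A$ of the mechanism of $h$ in this context. Under (R2), the sets $S$ with $\pi(S)>0$ realise every value of $S\cap\pa(h)$.
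\end{proof}

Next, we express the odds of a proposition through the distribution, up to a factor that belongs to its children. We do so by looking at worlds in which these children are false. That false variables cut causal paths is also exploited by Hyttinen et al.~\cite{Hyttinen} for acyclic noisy-OR models.

\begin{lemma}\label{lem:odds}
Let $\bP$ be a program over $G$ and $h\in V$. Let $A\subseteq V\setminus\{h\}$ satisfy $\pa(A)\subseteq A\cup\{h\}$, and set $K:=A\cap\ch(h)$. For every $T\subseteq A\setminus K$,
\begin{equation}\label{eq:odds}
\Pr(h\in X,\ X\cap A=T)=\tau(T)\sum_{\substack{S\subseteq V\setminus\{h\}\\ S\cap A=T}}\pi(S)\,o_h(S),
\qquad\text{where}\quad
\tau(T):=\prod_{k\in K}\frac{q_k(T\cup\{h\})}{q_k(T)}.
\end{equation}
\end{lemma}

\begin{proof}
Set $Y:=X_{V\setminus\{h\}}$, so that $Y\subseteq X$. We have $h\in X$ if and only if a clause with effect $h$ and causes in $Y$ is selected, since otherwise $Y$ is closed. By Lemma~\ref{lem:restrict},
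\[
\Pr(h\in X,\ Y=S)=\pi_{V\setminus\{h\}}(S)\,(1-q_h(S))=\pi(S)\,o_h(S).
\]
Let $F$ be the event that no clause of a type $(k,B)$ with $k\in K$ and $h\in B\subseteq T\cup\{h\}$ is selected. It has probability $\tau(T)$. It is independent of the events just displayed, which only concern clauses without the cause $h$. So it suffices to show that, if $h\in X$, then $X\cap A=T$ holds exactly when $Y\cap A=T$ and $F$ occurs.

Let $X\cap A=T$. Then $F$ occurs, because $X$ is closed, contains $T\cup\{h\}$ and is disjoint from $K$. The elements of $T$ are not children of $h$, so all their parents lie in $A$. Each of them is therefore derived from previously derived elements of $X\cap A=T$. Hence $T\subseteq Y$, and $Y\cap A=T$.

Conversely, let $Y\cap A=T$ and let $F$ occur. Suppose that a selected clause has its effect in $A\setminus T$ and its causes in $T\cup(V\setminus A)$. Then its causes lie in $T\cup\{h\}$. If $h$ is among them, this contradicts $F$, and otherwise it contradicts $Y\cap A=T$. Hence $T\cup(V\setminus A)$ is closed, and $T\subseteq X\cap A\subseteq T$.
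\end{proof}

\begin{example}
In Example~\ref{ex:cycle}, take $h=i$. With $A=\{s,t\}$ we obtain $\pi(T\cup\{i\})=(1-p_5)\,\pi(T)\,o_i(T)$ for $T\subseteq\{s\}$. Inserting this into \eqref{eq:odds} for $A=\emptyset$ gives
\[
1-p_5=\frac{1}{\Pr(i)}\left(\Pr(\neg s,\neg i)\,\frac{\pi(\{i\})}{\pi(\emptyset)}+\Pr(s,\neg i)\,\frac{\pi(\{s,i\})}{\pi(\{s\})}\right).
\]
This determines $o_i$, and by symmetry the whole program.
\end{example}

The same elimination succeeds at every node that cannot be skipped.

\begin{lemma}\label{lem:local}
Let $\bP$ and $\bP'$ be leaky programs over $G$ with the same distribution. If $h$ is not skippable in $G$, then $q_h=q'_h$.
\end{lemma}

\begin{proof}
Both odds are positive, so we may set $\beta:=o'_h/o_h$. Let $D\subseteq\pa(h)$ be the set of all $j$ with $\beta(S\cup\{j\})\neq\beta(S)$ for some $S$. Then $\beta(S)=\beta(S\cap D)$ for all $S$. Let $A$ consist of $D$ and its ancestors in $G-h$, so that $\pa(A)\subseteq A\cup\{h\}$, and let $K:=A\cap\ch(h)$. As $h$ lies on no $2$-cycle, $D\subseteq A\setminus K$.

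We apply \eqref{eq:odds} to both programs and a set $T\subseteq D$. The left-hand sides agree, the sums are positive, and $\beta$ has the constant value $\beta(T)$ on the range of summation. Hence
\begin{equation}\label{eq:beta}
\beta(T)=\tau(T)/\tau'(T)\qquad(T\subseteq D).
\end{equation}
The right-hand side only depends on $T\cap\pa(K)$. Thus every $j\in D$ has a child $k\in K$. By the choice of $A$, a path in $G-h$ leads from $k$ to $D$.

If $D$ were nonempty, we could alternate these two steps until an element of $D$ repeats. We would obtain a closed walk in $G-h$ that starts with an edge $j\to k$, where $j\in D$ and $k\in K$. A shortest path from $k$ to $j$ in $G-h$ completes this edge to a cycle. Since $j\to h\to k$, the node $h$ would be skippable. Hence $D=A=K=\emptyset$, and \eqref{eq:beta} gives $\beta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
If the mechanisms agree at all $S$ with $\pi(S)>0$, then $\pi$ solves the system \eqref{eq:triangular} of $\bP'$, so $\pi'=\pi$. For the converse, note that (a) and (b) are inherited by $G[A]$ and $\bP[A,T]$. By Lemma~\ref{lem:context}, it suffices to prove $\bP=\bP'$ when both programs are leaky and $\pi=\pi'$.

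(a) We use induction on $|V|$, the case $V=\emptyset$ being trivial. Suppose that $H:=\{h: q_h\neq q'_h\}$ is nonempty. By Lemma~\ref{lem:local}, $N:=V\setminus H$ is nonempty as well.

Let $z\in N$. Since $q_z=q'_z$, Lemma~\ref{lem:restrict} shows that the leaky programs $\bP_{V\setminus\{z\}}$ and $\bP'_{V\setminus\{z\}}$ have the same distribution. They are equal by the induction hypothesis. Thus
\begin{equation}\label{eq:peel}
q_h(S)=q'_h(S)\qquad\text{for all $h\in H$ and all $S\not\supseteq N$.}
\end{equation}
It follows that every $z\in N$ is a parent of every $h\in H$, since otherwise we would have $q_h(S)=q_h(S\setminus\{z\})=q'_h(S\setminus\{z\})=q'_h(S)$ for all $S$. As $G$ has no $2$-cycle, no edge leads from $H$ to $N$.

Hence Lemma~\ref{lem:condition} applies with $A=H$ and $T=N$. The programs $\bP[H,N]$ and $\bP'[H,N]$ are leaky and have the same distribution, so they are equal by the induction hypothesis. This extends \eqref{eq:peel} to the sets $S\supseteq N$, contradicting the definition of $H$.

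(b) Fix $h$ and set $\beta_h:=o'_h/o_h$. As $\pa(h)\cap\ch(h)=\emptyset$, we may use \eqref{eq:odds} with $A=V\setminus\{h\}$ and any $T\subseteq\pa(h)$. It gives $\beta_h(T)=\tau(T)/\tau'(T)$. Here, $\tau(T)$ is the product of all $x_{k,B}$ with $h\in B\subseteq T\cup\{h\}$. By assumption, only $B=\{h\}$ can contribute for $\bP$, so $\tau$ is constant on the subsets of $\pa(h)$. The function $\tau'$ is non-increasing, and therefore $\beta_h$ is non-decreasing.

With $A=\emptyset$, Equation~\eqref{eq:odds} yields
\[
\sum_{S\not\ni h}\pi(S)\,o_h(S)\,(\beta_h(S)-1)=0.
\]
Hence $\beta_h(\emptyset)\le1$, with equality only if $\beta_h=1$ everywhere. In other words, $q'_h(\emptyset)\ge q_h(\emptyset)$, with equality only if $q'_h=q_h$. Since $\prod_h q_h(\emptyset)=\pi(\emptyset)=\prod_h q'_h(\emptyset)$, equality holds for every $h$.
\end{proof}

In Theorem~\ref{thm:generic} every node may be skippable, so we need a different argument. We compare how two programs react to a change in a single probability. Assume that $G$ has no $2$-cycle, and let $\mathcal C$ be the set of all types $(h,B)$ with $B\subseteq\pa(h)$. Distinct types in $\mathcal C$ have distinct scopes, since two different effects with the same scope would be parents of each other. The \textbf{score} of $c=(h,B)\in\mathcal C$ is
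\[
s_c(S):=-\frac{x_c}{\pi(S)}\,\frac{\partial\pi(S)}{\partial x_c}.
\]
This is a rational function over $\QQ$ in the variables $x_d$ with $d\in\mathcal C$. It is defined at every leaky program over $G$, whether or not the program has a clause of type $c$. Writing $[\cdot]$ for the indicator of a condition, we have
\begin{align}
s_c(S)&=-[B\subseteq S]\qquad\text{if }\scope(c)\not\subseteq S,\label{eq:s1}\\
s_c(\scope(c))&=1/o_h(B),\label{eq:s2}\\
\textstyle\sum_S\pi(S)\,s_c(S)&=0.\label{eq:s3}
\end{align}
Indeed, $\pi(S)=\pi_S(S)\prod_{k\notin S}q_k(S)$ by Lemma~\ref{lem:restrict}. In the situation of \eqref{eq:s1}, the variable $x_c$ does not occur in $\pi_S(S)$, and it is a factor of the product exactly if $B\subseteq S$. For $S=\scope(c)$, it does not occur in the product, and $\pi_S(S)=\pi_B(B)(1-q_h(B))$ because $h$ has no child in $B$. This gives \eqref{eq:s2}. Finally, \eqref{eq:s3} follows by differentiating $\sum_S\pi(S)=1$.

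To show that scores are independent, we evaluate them at a program without edges, as Am\'endola et al.~\cite{Amendola} do for the Jacobian of a linear model.

\begin{lemma}\label{lem:rank}
Let $G$ have no $2$-cycle, and evaluate the scores at a generic leaky program $\bP$ over $G$. Let $e\in\mathbb{R}^{\mathcal C}$ vanish outside a set $\mathcal D\subseteq\mathcal C$, and set $s:=\sum_d e_ds_d$. Each of the following conditions implies $e=0$.
\begin{enumerate}
\item[(i)] $s(S)=0$ for all $S$.
\item[(ii)] For some $W\subseteq V$, we have $s(S)=0$ for all $S\not\supseteq W$, and
\begin{equation}\label{eq:cumulative}
\sum_{C\subseteq B}e_{k,C}=0\qquad\text{for all $(k,B)\in\mathcal D$ with $B\cup\{k\}\supsetneq W$.}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), Equation~\eqref{eq:s3} provides the additional equation
\begin{equation}\label{eq:extra}
\sum_{S\supseteq W}\Pr(X=S\mid X\supseteq W)\,s(S)=0.
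\end{equation}
In each case we now have a homogeneous linear system for $(e_d)_{d\in\mathcal D}$. Its coefficients are rational functions over $\QQ$ in those $x_d$ for which $d$ is a type of $\bP$, the other variables being fixed to $1$. They are defined at all leaky programs. Since $\bP$ is generic, a minor that vanishes at $\bP$ vanishes identically. It therefore suffices to find one leaky program, with types among those of $\bP$, at which the system has full column rank.

We take the program that consists of the facts $\varepsilon::h$ for $h\in V$. Here the propositions are independent, and differentiation gives
\[
s_{h,B}(S)=[B\subseteq S]\left(\frac{[h\in S]}{\varepsilon}-1\right).
\]
As $\varepsilon\to0$, we find $\varepsilon s_d(S)\to[\scope(d)\subseteq S]$ and $\Pr(X=W\mid X\supseteq W)\to1$. We multiply all equations that involve $s$ by $\varepsilon$ and pass to the limit. Full column rank is an open condition, so it is enough to show that the limit system has only the trivial solution. This system contains the equation
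\[
\sum_{d\in\mathcal D,\ \scope(d)\subseteq S}e_d=0
\]
for all $S$ in case (i). In case (ii) it contains it for all $S$ that do not strictly contain $W$, the equation for $S=W$ coming from \eqref{eq:extra}. Both families of sets are closed under subsets, and distinct types have distinct scopes. By induction on $|S|$, we obtain $e_d=0$ whenever $\scope(d)$ belongs to the family. This settles (i). In case (ii), the remaining entries $e_{k,B}$ vanish by \eqref{eq:cumulative} and induction on $|B|$.
\end{proof}

We use two standard facts on fields of characteristic zero, see Lang \cite[Ch.~VIII, \S5]{Lang}. First, if the Jacobian matrix of a family of polynomials has rank $r$ at some point, then $r$ of these polynomials are algebraically independent. Second, every derivation of a field extends to a derivation of any finite extension.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(a) Let $E\subseteq\QQ(x)$ be the field generated by the numbers $\pi(S)$. We first show that $\QQ(x)$ is algebraic over $E$. If $\bP$ is leaky, Lemma~\ref{lem:rank}(i) shows that the Jacobian of $\pi$ with respect to the $|\bP|$ parameters of $\bP$ has rank $|\bP|$. As $\bP$ is generic, $E$ then has transcendence degree $|\bP|$, which proves the claim in this case.

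In general, let $(A,T)$ be a context. The distribution of $\bP[A,T]$ takes its values in $E$. This program is generic and leaky if $|A|>1$, and it has at most a fact if $|A|=1$. In both cases its parameters are algebraic over $E$. By (R2), every value of a mechanism of $\bP$ occurs in some context. Hence all $x_c$ are algebraic over $E$.

Thus $E$ has transcendence degree $|\bP|$. If $\bP'$ is a program over $G$ that induces $\pi$, then $E\subseteq\QQ(x')$. Therefore $|\bP'|\ge|\bP|$, and equality forces $\bP'$ to be generic. It remains to prove that a generic $\bP'$ equals $\bP$.

By Lemmas~\ref{lem:condition} and~\ref{lem:context}, we may assume that both programs are generic and leaky. By the first part of the proof, $L:=\QQ(x,x')\subseteq\mathbb R$ is a finite extension of both $\QQ(x)$ and $\QQ(x')$. Let $\mathcal D$ be the set of types that occur in $\bP$ or in $\bP'$. We claim that
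\begin{equation}\label{eq:claim}
q_h(B)=q'_h(B)\qquad\text{for all }(h,B)\in\mathcal D,
\end{equation}
and we argue by downward induction on $|B|$.

Fix $c=(h,B)\in\mathcal D$ with scope $W$, and assume \eqref{eq:claim} for all types in $\mathcal D$ with more causes. By symmetry, we may assume that $c$ occurs in $\bP$. We extend the derivation $-x_c\,\partial/\partial x_c$ of $\QQ(x)$ to a derivation $\delta$ of $L$. Then $\delta x_d/x_d=-[d=c]$, and we set
\[
e_d:=\frac{\delta x_d}{x_d}-\frac{\delta x'_d}{x'_d}\qquad(d\in\mathcal C).
\]
This real vector vanishes outside $\mathcal D$. The number $\pi(S)$ is the value of the same integer polynomial at $x$ and at $x'$. Computing $\delta\pi(S)/\pi(S)$ in both ways gives
\[
s_c(S)=-\sum_d\frac{\delta x'_d}{x'_d}\,s'_d(S)=s'_c(S)+\sum_d e_d\,s'_d(S).
\]
By \eqref{eq:s1}, we have $s_c(S)=s'_c(S)$ for $S\not\supseteq W$, so $\sum_de_ds'_d$ vanishes at these sets. Further, let $(k,B_1)\in\mathcal D$ have a scope that strictly contains $W$. The induction hypothesis gives the identity $q_k(B_1)=q'_k(B_1)$ in $L$. Its logarithmic derivative under $\delta$ is $\sum_{C\subseteq B_1}e_{k,C}=0$.

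Lemma~\ref{lem:rank}(ii), applied to $\bP'$, now yields $e=0$. Hence $s_c(W)=s'_c(W)$, and \eqref{eq:s2} gives $q_h(B)=q'_h(B)$. This proves \eqref{eq:claim}. Outside $\mathcal D$ we have $x_d=x'_d=1$, so an upward induction on $|B|$ turns \eqref{eq:claim} into $x=x'$.

(b) Let $a\to b\to a$ be a $2$-cycle. We take the types $(a,\{b\})$ and $(b,\{a\})$, together with $(h,\emptyset)$ and $(h,\pa(h))$ for all $h\in V$. A program $\bP$ with these types is leaky and has the graph $G$. Its subprogram $\mathbf Q:=\bP_{\{a,b\}}$ has four clauses. Outside $\mathbf Q$, every clause for $a$ has the cause $b$, and every clause for $b$ has the cause $a$.

Let $Y:=X_{\{a,b\}}$, and let $Z\subseteq X$ be the least superset of $Y$ that is closed under the selected clauses outside $\mathbf Q$. We check that $Z$ is also closed under those in $\mathbf Q$. The selected facts of $\mathbf Q$ have their effects in $Y$. If $Y=\emptyset$, then $Z$ contains neither $a$ nor $b$. If $Y=\{a\}$, then $b\leftarrow a$ is not selected and $a\leftarrow b$ adds nothing. The case $Y=\{b\}$ is symmetric, and $Y=\{a,b\}$ is trivial.

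Hence $X=Z$, and $\pi$ depends on $\mathbf Q$ only through the distribution of $Y$. The latter is determined by the three numbers
\[
y_0=x_{a,\emptyset}\,x_{b,\emptyset},\qquad
y_a=(1-x_{a,\emptyset})\,x_{b,\emptyset}\,x_{b,\{a\}},\qquad
y_b=(1-x_{b,\emptyset})\,x_{a,\emptyset}\,x_{a,\{b\}}.
\]
For $\xi\neq x_{a,\emptyset}$ sufficiently close to $x_{a,\emptyset}$, the values
\[
x'_{a,\emptyset}:=\xi,\qquad x'_{b,\emptyset}:=\frac{y_0}{\xi},\qquad
x'_{b,\{a\}}:=\frac{y_a\,\xi}{(1-\xi)\,y_0},\qquad x'_{a,\{b\}}:=\frac{y_b}{\xi-y_0}
\]
lie in $(0,1)$ and produce the same three numbers. Keeping all other clauses, we obtain a rival $\bP'$. Under $\Do(\neg b)$, the proposition $a$ has probability $1-x_{a,\emptyset}$ in $\bP$ and $1-\xi$ in $\bP'$.

Finally, the four old values generate the field $\QQ(x_{a,\emptyset},y_0,y_a,y_b)$, and the four new ones generate $\QQ(\xi,y_0,y_a,y_b)$. If $\bP$ is generic and we choose $\xi$ transcendental over $\QQ(x)$, then $\bP'$ is therefore generic.
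\end{proof}

\begin{remark}
If $\bP$ in Theorem~\ref{thm:generic}(a) uses every type that $G$ allows, it has no rival at all, since no program over $G$ has more clauses. Further, a generic leaky program can be reconstructed without knowing its exact dependency graph. Any supergraph without $2$-cycles serves as $G$, so it is enough to rule out one direction of direct influence for each pair of propositions.
\end{remark}

For structure learning, the two theorems extend \cite[Corollary~1]{RW23} to recursive programs.

\begin{corollary}
Let a hidden program $\tilde{\bP}$ be regular over a language bias $G$ without $2$-cycles, and let a learner return a program $\bP$ over $G$ with the distribution of $\tilde{\bP}$. Then $\bP=\tilde{\bP}$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ is peelable;
\item[(ii)] no clause of $\tilde{\bP}$ has two causes that are joined by an edge of $G$;
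\item[(iii)] $\tilde{\bP}$ is generic and the learner minimises the number of clauses among the programs over $G$ with this distribution.
\end{enumerate}
In these cases, $\bP$ answers every counterfactual query correctly.~$\square$
\end{corollary}

\section{Conclusion}
Acyclicity is not needed to recover a positive ProbLog program from observations. Generic regular programs can be reconstructed over exactly those graphs in which no two propositions cause each other directly. Over peelable graphs, every regular program is the only one with its distribution. A learner that fits the distribution exactly, with as few clauses as possible, can therefore answer counterfactual queries about feedback loops in both settings.

One gap remains between the two theorems. For graphs without $2$-cycles that are not peelable, and programs outside Theorem~\ref{thm:all}(b), we exclude neither rivals of non-generic programs nor longer rivals of generic ones. We know no regular program with such a rival. Moreover, our results concern exact distributions. How many samples the reconstruction requires, and whether it extends to recursive programs with stratified negation, are questions for further work.

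\end{document}
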